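\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{\LARGE \bf A short proof of feasible fixed-time tracking for a strongly convex barrier objective based on gradient coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt, Göhrt, and Streif proposed a tracking system for input-affine plants, which follows the minimizer of a smooth, strongly convex cost with a barrier on a relaxed Lyapunov decay condition.
Their main theorem states that the control stays feasible and reaches the minimizer within a prescribed time.
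A shorter proof is given under the same assumptions, which include a radially unbounded Lyapunov function.
It covers every initial control at which the tracking system is defined, that is, every strictly feasible one.
The control is replaced by the gradient of the relaxed objective, which maps the strictly feasible controls onto the whole space.
The constraint thereby disappears, and no error bound, optimality gap, or second Lyapunov function is needed.
Existence of the solution for all times follows from the same argument.
\end{abstract}

\section{INTRODUCTION} \label{sec:intro}

This paper concerns a dynamic controller for the plant
\begin{equation} \label{eqn:plant}
	\dot x = f(x) + g(x) u, \quad x(0) = x_0,
\end{equation}
where $x \in \R^n$, $u \in \R^m$, and the maps $f: \R^n \to \R^n$ and $g: \R^n \to \R^{n \times m}$ are of class $C^1$.

In time-varying optimization, a moving minimizer is followed by a differential equation, the tracking system.
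Fazlyab et al.\ \cite{Fazlyab2016}, \cite{Fazlyab2018} combine a Newton correction with a prediction term and a barrier, so that the gradient of the objective decays exponentially.
Fixed-time Newton flows for static problems are analyzed in \cite{Garg2021}, with the squared norm of the gradient as a Lyapunov function.
Convergence in fixed or predefined time for time-varying problems is treated in \cite{Romero2020}, \cite{Raveendran2023}, \cite{Pandey2025}.

Schmidt, Göhrt, and Streif \cite{Schmidt2021} couple such a tracking system to \eqref{eqn:plant}.
They assume a smooth, strongly convex cost and a stabilizing feedback with a radially unbounded Lyapunov function.
Their Theorem~1 asserts that the control always satisfies a relaxed decay constraint and equals the minimizer of the relaxed objective from a prescribed time $\tau$ on.
Their proof solves the equation for the gradient, derives a bound on the tracking error, converts it into a bound on the optimality gap, and rules out a first contact with the boundary by contradiction.
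A second Lyapunov function then gives convergence.

The proof below replaces everything after the first of these steps by one change of variables.
Every vector in $\R^m$ is the gradient of the relaxed objective at exactly one strictly feasible control.
If the gradient is taken as the controller state, there is thus no boundary to avoid, and the minimizer sits at the origin.
The argument applies to every strictly feasible initial control.
It also shows that the solution exists for all times, which \cite{Schmidt2021} takes as given.

The ingredients are known.
The equation for the gradient is from \cite{Schmidt2021}, and its linear version is in \cite{Fazlyab2016}, \cite{Fazlyab2018}.
The scalar settling-time computation is that of \cite[Lemma~1]{Schmidt2021} and goes back to \cite{Parsegov2012}; see \cite[Remark~5]{Aldana2019}.
Inverting a gradient map is classical Legendre duality \cite[Section~26]{Rockafellar1970}.
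Such coordinates are used for static barrier flows in \cite{Bayer1989}, \cite{Alvarez2004}, and for the static Newton flow in, e.g., \cite[Lemma~11.31]{Yoshizawa2026}.
The contribution here is their use, with state and time as parameters, to remove the feasibility estimates from the closed-loop analysis.
None of the results of these works is assumed.

Section~\ref{sec:setting} states the setting, and Section~\ref{sec:main} contains the proof.
Section~\ref{sec:case} works out an example, which also shows a limit of the theorem.
Section~\ref{sec:conclusion} concludes.

Notation: $\norm{\cdot}$ is the Euclidean norm and $\norm{\cdot}_\infty$ the maximum norm.
For symmetric matrices, $P \succeq Q$ means that $P - Q$ is positive semidefinite.

\section{PROBLEM SETTING} \label{sec:setting}

The following three assumptions are those of \cite{Schmidt2021}.

\begin{asm} \label{asm:smooth}
	The cost $J: \R^m \times \R^n \to \R$ is $C^2$.
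\end{asm}

\begin{asm} \label{asm:convex}
	There is an $m_J > 0$ with $\nabla_{uu} J(u,x) \succeq m_J I$ for all $(u,x)$.
\end{asm}

\begin{asm} \label{asm:decay}
	There are a positive definite, radially unbounded $C^2$ function $V$, a positive definite $C^1$ function $w$, and a $C^1$ feedback $\kappa$ such that
	\begin{equation} \label{eqn:varphi}
		\varphi(u,x) := \nabla_x V(x)^\top [f(x) + g(x) u] + w(x)
	\end{equation}
	satisfies $\varphi(\kappa(x),x) \leq 0$ for all $x \in \R^n$.
\end{asm}

For a fixed $\gamma > 0$, the feasible controls at $x$ form the set $\Phi(x) := \{ u \in \R^m : \varphi(u,x) \leq \gamma \}$.
A control with $\varphi(u,x) < \gamma$, such as $\kappa(x)$, is called strictly feasible.

\begin{dfn}[Barrier function] \label{dfn:barrier}
	A barrier function is a convex $C^2$ function $B: (-\infty,0) \to \R$ with $B(s) \to \infty$ as $s \to 0^-$.
	It is given the value $\infty$ for $s \geq 0$.
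\end{dfn}

Let $B$ be a barrier function and let $\mu$ be a positive $C^1$ function on $[0,\infty)$.
The further condition $\dot\mu < 0$ of \cite{Schmidt2021} is not needed.
To work on open sets, $\mu$ is extended to a positive $C^1$ function on $\R$.
The relaxed objective and its minimizer at the current state are
\begin{align}
	\tilde J(u,x,t) &:= J(u,x) + \mu(t) B(\varphi(u,x) - \gamma), \\
	u^\star(t) &:= \argmin_{u \in \R^m} \tilde J(u,x(t),t).
\end{align}
The function $\tilde J$ is finite exactly on the open set
\begin{equation*}
	D := \{ (u,x,t) \in \R^m \times \R^n \times \R : \varphi(u,x) < \gamma \}.
\end{equation*}
Since $\varphi$ is affine in $u$ with gradient $a := g^\top \nabla_x V$, it holds on $D$ that
\begin{equation} \label{eqn:hessian}
	\begin{aligned}
		\nabla_u \tilde J &= \nabla_u J + \mu B'(\varphi - \gamma)\, a, \\
		\nabla_{uu} \tilde J &= \nabla_{uu} J + \mu B''(\varphi - \gamma)\, a a^\top \succeq m_J I.
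	\end{aligned}
\end{equation}
In particular, $\nabla_u \tilde J$ is $C^1$ on $D$.

For a prescribed $\tau > 0$, let $\Psi: \R^m \to \R^m$ apply
\begin{equation*}
	\psi(s) := \frac{\pi}{\tau} \big( \abs{s}^{1/2} + \abs{s}^{3/2} \big) \sign(s)
\end{equation*}
to each component.
The tracking system of \cite{Schmidt2021} is
\begin{equation} \label{eqn:tracking}
	\begin{aligned}
		\dot u = -(\nabla_{uu} \tilde J)^{-1} \big[ &\Psi(\nabla_u \tilde J) + \nabla_{ut} \tilde J \\
		&+ \nabla_{ux} \tilde J^\top (f(x) + g(x) u) \big],
	\end{aligned}
\end{equation}
where $\nabla_{ux} \tilde J^\top$ is the Jacobian of $\nabla_u \tilde J$ with respect to $x$.
Its right-hand side is defined only on $D$, and it is continuous there because $\psi$ is continuous.
A solution of the closed loop \eqref{eqn:plant}, \eqref{eqn:tracking} is therefore a $C^1$ curve with $(u(t),x(t),t) \in D$.
It is maximal if it cannot be extended forward in time.
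Feasibility for all times thus requires that no maximal solution ends in finite time, either at the boundary of $D$ or at infinity.

\section{MAIN RESULTS} \label{sec:main}

Two textbook facts are used.
By the inverse function theorem, a $C^1$ bijection between open subsets of $\R^d$ with everywhere invertible Jacobian has a $C^1$ inverse.
By the existence and continuation theorems \cite[Chapter~II, Theorems~2.1 and~3.1]{Hartman1964}, an initial value problem $\dot y = h(y,t)$, $y(0) = y_0$, with $h$ continuous on all of $\R^d \times \R$ has a maximal solution, and any maximal solution that ends at a finite time is unbounded.

\subsection{Fixed-time convergence}

\begin{lem}[Decay of the components] \label{lem:scalar}
	Along any solution of $\dot z = -\Psi(z)$, each $\abs{z_i}$ is nonincreasing, and $z(t) = 0$ whenever $t \geq \tau$.
\end{lem}

\begin{proof}
	The first claim follows from $z_i \dot z_i \leq 0$.
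	As long as $z_i \neq 0$,
	\begin{equation} \label{eqn:arctan}
		\frac{d}{dt} \arctan \sqrt{\abs{z_i}} = \frac{-\abs{\psi(z_i)}}{2 \sqrt{\abs{z_i}}\, (1 + \abs{z_i})} = -\frac{\pi}{2\tau}.
	\end{equation}
	The arctangent starts in $[0,\pi/2)$, so $z_i$ reaches zero before time $\tau$ and stays there.
\end{proof}

\subsection{Transformation of the tracking system}

The next lemma removes the constraint.

\begin{lem}[Gradient coordinates] \label{lem:coordinates}
	Under Assumptions~\ref{asm:smooth}--\ref{asm:decay}, the map $(u,x,t) \mapsto (\nabla_u \tilde J(u,x,t),x,t)$ is a $C^1$ diffeomorphism from $D$ onto the whole space $\R^m \times \R^n \times \R$.
	If its inverse is written as $(z,x,t) \mapsto (k(z,x,t),x,t)$, then $k(0,x,t)$ is the unique minimizer of $\tilde J(\cdot,x,t)$.
\end{lem}

\begin{proof}
	Fix $(z,x,t)$ and consider $F(u) := \tilde J(u,x,t) - z^\top u$ on the open convex set $\{ u : \varphi(u,x) < \gamma \}$, which contains $\kappa(x)$.
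	By \eqref{eqn:hessian}, $F$ is strongly convex, so it tends to $\infty$ as $\norm{u} \to \infty$.
	By Definition~\ref{dfn:barrier}, it also tends to $\infty$ at every boundary point of this set.
	Hence $F$ attains its minimum.
	By strong convexity, the minimizer is its only critical point, that is, the only solution $u$ of $\nabla_u \tilde J(u,x,t) = z$.
	This proves bijectivity and, for $z = 0$, the last claim.
	The Jacobian of the map is block triangular with determinant $\det \nabla_{uu} \tilde J > 0$, so the inverse is $C^1$.
\end{proof}

The following statement is \cite[Theorem~1]{Schmidt2021}, with the existence of the solution added to the conclusion.

\begin{thm}[Feasibility and fixed-time convergence] \label{thm:main}
	Let Assumptions~\ref{asm:smooth}--\ref{asm:decay} hold and let $x_0 \in \R^n$.
	Let $u(0)$ be any point of $\Phi(x_0)$ at which \eqref{eqn:tracking} is defined, that is, $\varphi(u(0),x_0) < \gamma$.
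	Then the closed loop \eqref{eqn:plant}, \eqref{eqn:tracking} has a solution, and every maximal solution is defined on $[0,\infty)$ and satisfies
	\begin{align*}
		u(t) &\in \Phi(x(t)) && \text{for all } t \geq 0, \\
		u(t) &= u^\star(t) && \text{for all } t \geq \tau.
	\end{align*}
\end{thm}

\begin{proof}
	Put $z := \nabla_u \tilde J(u,x,t)$.
	The chain rule gives
	\begin{equation*}
		\dot z = \nabla_{uu} \tilde J \, \dot u + \nabla_{ux} \tilde J^\top \dot x + \nabla_{ut} \tilde J,
	\end{equation*}
	so, given \eqref{eqn:plant}, equation \eqref{eqn:tracking} is equivalent to $\dot z = -\Psi(z)$.
	By Lemma~\ref{lem:coordinates}, the substitution $u = k(z,x,t)$ therefore matches the solutions of the closed loop one-to-one, on the same time intervals, with those of
	\begin{equation} \label{eqn:cascade}
		\dot z = -\Psi(z), \qquad \dot x = f(x) + g(x) k(z,x,t).
	\end{equation}
	This system is continuous on the whole space, so it has a maximal solution.
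	Consider any such solution.

	\underline{Part 1:} Feasibility: \newline
	The control $k(z,x,t)$ is strictly feasible at $x$ for all values of its arguments.
	Hence $\dot V = \varphi - w < \gamma$, and $V(x(t)) \leq V(x_0) + \gamma t$.
	As $V$ is radially unbounded, $x$ is bounded on bounded time intervals, and $z$ is bounded by Lemma~\ref{lem:scalar}.
	The solution thus exists, and is feasible, for all $t \geq 0$.

	\underline{Part 2:} Fixed-time convergence: \newline
	For $t \geq \tau$, Lemma~\ref{lem:scalar} gives $z(t) = 0$, and so $u(t) = k(0,x(t),t) = u^\star(t)$.
\end{proof}

\begin{rem}[Initial values] \label{rem:initial}
	The choice $u(0) = \kappa(x_0)$ made in \cite{Schmidt2021} is always covered.
	The theorem there is worded for $u(0) \in \Phi(x_0)$, which formally includes $\varphi(u(0),x_0) = \gamma$, where \eqref{eqn:tracking} is undefined.
	The appendix shows that both conclusions also hold for any trajectory that starts at such a point and obeys the equations for $t > 0$.
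\end{rem}

The proof of the theorem is complete at this point.
The form \eqref{eqn:cascade} also yields uniqueness and shows that the settling-time $\tau$ cannot be lowered.

\begin{cor}[Uniqueness and exact settling-time] \label{cor:exact}
	In the setting of Theorem~\ref{thm:main}, the solution is unique, and $z = \nabla_u \tilde J$ satisfies
	\begin{equation} \label{eqn:error}
		m_J \norm{u(t) - u^\star(t)} \leq \norm{z(t)} \leq \norm{z(0)}.
	\end{equation}
	Moreover, $u(t) = u^\star(t)$ holds if and only if
	\begin{equation} \label{eqn:settling}
		t \geq T_0 := \frac{2\tau}{\pi} \arctan \sqrt{\norm{z(0)}_\infty}.
	\end{equation}
	For each $x_0$, the supremum of $T_0$ over all strictly feasible $u(0)$ equals $\tau$.
\end{cor}

\begin{proof}
	Each $z_i$ keeps its sign until it vanishes and then stays at zero, so \eqref{eqn:arctan} determines $z(t)$.
	The second equation of \eqref{eqn:cascade} then has a $C^1$ right-hand side in $(x,t)$ and determines $x(t)$.
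	Strong convexity gives $m_J \norm{u - u^\star}^2 \leq z^\top (u - u^\star)$, which yields \eqref{eqn:error} together with Lemma~\ref{lem:scalar}.
	By Lemma~\ref{lem:coordinates}, $u = u^\star$ is equivalent to $z = 0$, which by \eqref{eqn:arctan} is equivalent to \eqref{eqn:settling}.
	By the same lemma, $z(0)$ takes every value in $\R^m$ as $u(0)$ varies.
\end{proof}

\section{CASE STUDY AND DISCUSSION} \label{sec:case}

The coordinates can be computed by hand for the scalar plant $\dot x = x + u$ with
\begin{equation*}
	J = \tfrac12 u^2, \quad V = \tfrac12 x^2, \quad w = x^2, \quad \kappa(x) = -2x,
\end{equation*}
and $B(s) = -\ln(-s)$.
Assumptions~\ref{asm:smooth}--\ref{asm:decay} hold, and $\varphi = 2x^2 + xu$.
In terms of the slack $\sigma := \gamma - \varphi$, the gradient is $z = u + \mu x / \sigma$.
Eliminating $u$ gives $\sigma^2 - c\sigma - \mu x^2 = 0$ with $c := \gamma - 2x^2 - xz$, and so
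\begin{equation*}
	k(z,x,t) = z - \frac{\mu x}{\sigma}, \qquad \sigma = \frac{c + \sqrt{c^2 + 4 \mu x^2}}{2}.
\end{equation*}
The slack is positive for $x \neq 0$ and equals $\gamma$ for $x = 0$.
Thus no value of $z$ violates the constraint, in agreement with Lemma~\ref{lem:coordinates}.

The example also marks the scope of the theorem.
The text of \cite{Schmidt2021} infers from feasibility that the plant is asymptotically stabilized.
This is not part of the statement of its Theorem~1, and it fails in general, since feasibility only gives $\dot V \leq \gamma - w$.
To see this, take $\mu(t) = 2\gamma e^{-t}$, $x_0 \neq 0$, and $u(0) = \kappa(x_0)$.
Then $\sigma(0) = \gamma$ and $z(0) = 0$, so $z \equiv 0$ and
\begin{equation*}
	\dot x = (1 - \mu/\sigma)\, x.
\end{equation*}
In particular, $x(t)$ never vanishes.
Whenever $t \geq \ln 8$ and $x^2 \leq \gamma/4$, it holds that $\mu \leq \gamma/4$ and $\sigma \geq c \geq \gamma/2$, so $\abs{x}$ increases.
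Hence $x(t)$ does not converge to zero, although the control is feasible and equals $u^\star$ at all times.

\section{CONCLUSION AND OUTLOOK} \label{sec:conclusion}

The main theorem of \cite{Schmidt2021} was derived from one change of variables, which turns the constrained closed loop into the unconstrained cascade \eqref{eqn:cascade}.
The blow-up of the barrier is used only once, in a static minimization, and it never has to be estimated along a trajectory.

Part~1 of the proof needs only that $\Psi$ is continuous and that $z^\top \Psi(z) \geq 0$, since this keeps $z$ bounded.
It therefore also gives feasibility for a linear correction $\Psi(z) = Az$ with positive definite $A$.
A natural next question concerns sampled implementations, in which the equation for $z$ holds only approximately.

\section{APPENDIX}

The following lemma treats the initial values on the boundary mentioned in Remark~\ref{rem:initial}.
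It does not assert that a trajectory from such a point exists.

\begin{lem}[Start on the boundary]
	Let Assumptions~\ref{asm:smooth}--\ref{asm:decay} hold and let $0 < T \leq \infty$.
	Suppose that $(u,x)$ is continuous on $[0,T)$, satisfies $\varphi(u(0),x(0)) = \gamma$, and is a maximal solution of \eqref{eqn:plant}, \eqref{eqn:tracking} on $(0,T)$.
	Then $T = \infty$, $u(t) \in \Phi(x(t))$ for all $t \geq 0$, and $u(t) = u^\star(t)$ for all $t \geq \tau$.
\end{lem}

\begin{proof}
	Apply Theorem~\ref{thm:main} from any initial time $\varepsilon \in (0,T)$, that is, with the weight $\mu(\cdot + \varepsilon)$.
	This gives $T = \infty$, feasibility, and $u(t) = u^\star(t)$ for $t \geq \tau + \varepsilon$.
	Since $\varepsilon$ is arbitrary and both $u(t)$ and $u^\star(t) = k(0,x(t),t)$ are continuous, the equality holds for all $t \geq \tau$.
\end{proof}

\end{document}
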